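# Qualitative Multi-Armed Bandits: The Minimax Regret to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the stochastic qualitative bandit problem of Szörényi et al. (2015) up to an additive $O(\sqrt{KT})$, for a fixed quantile level $\tau$, a known horizon $T$ and $2\le K\le T$ arms. On every reward scale with at least four levels, it is
$$\tau(1-\tau)\,T+(1-\tau)\sqrt{\tau(1-\tau)(K-2)\,T\log(T/K)} .$$
Over atomless reward distributions, it is $\sqrt{\tau(1-\tau)(K-1)\,T\log(T/K)}$. The logarithm, which can be removed for value-based bandits, is therefore unavoidable here. We also show that, on scales with at least three levels, a learner with sublinear regret on each fixed instance has worst-case regret at least $\tau T-o(T)$. The QUCB algorithm matches this bound.

## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and observes a random reward. For bounded numerical rewards, the smallest worst-case regret after $T$ rounds has order $\sqrt{KT}$ (Auer et al., 2002; Audibert & Bubeck, 2010).

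Szörényi, Busa-Fekete, Weng and Hüllermeier (2015) studied rewards that can be compared but not averaged. Roughly speaking, they call a reward good if it reaches the best $\tau$-quantile among the arms, and their regret counts the good rewards that the learner misses. Their algorithm QUCB has logarithmic regret on each instance. They also showed, with an unspecified constant, that every learner has linear regret in the worst case.

This leaves three questions. What is the best worst-case guarantee? Does QUCB attain it? And since their hard example relies on a heavy atom, is the problem still harder than the value-based one when there are no atoms?

After reviewing related work (Section 2) and the model (Section 3), we answer these questions for a known horizon. For atomless arms (Section 4), the minimax regret exceeds the value-based rate by a factor of order $\sqrt{\log(T/K)}$, and we find the exact constant. For arbitrary arms (Section 5), we find the first two terms. In the case of the median, on a scale with at least four levels, the minimax regret is
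$$\tfrac14T+\tfrac14\sqrt{(K-2)\,T\log(T/K)}+O(\sqrt{KT}).$$
For fixed $K$, the worst-case regret of QUCB in this case is $T/2+o(T)$. It can thus be halved, but only by a learner that has linear regret on some fixed instance.

## 2. Related Work

Most later work on this model concerns pure exploration. Howard & Ramdas (2022) and Nikolakakis et al. (2021) refine the sample complexity of finding the best quantile. Zhang & Ong (2021) consider a fixed budget, and Lau & Scarlett (2025) consider one-bit feedback.

Quantile objectives also appear in Cassel et al. (2018), in Torossian et al. (2019), and in the minimax treatment rules of Guggenberger et al. (2026). There, losses are numerical differences between quantiles. Xu et al. (2019) keep the ordinal feedback but compete with a Condorcet or Borda winner. For the regret studied here, the closest result we know is the $\Omega(T)$ bound in Appendix B.2 of Szörényi et al. (2015). Our linear term comes from optimizing their two-armed example. The second term needs a different construction, because it is absent on their three-level scale (Proposition 2).

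We use several known techniques. Linear stopping boundaries go back to Wald (1945), and Simchi-Levi et al. (2022) use the corresponding exploration bonus to control the tail of the regret. Lemma 4 adapts the analysis of MOSS (Audibert & Bubeck, 2010; Lattimore & Szepesvári, 2020, Chapter 9) to a two-part index like that of QUCB. The change of measure in Lemma 3 follows Lai & Robbins (1985). Our logarithm is related to the factor $\sqrt{\log(1/\delta)}$ in high-probability lower bounds (Gerchinovitz & Lattimore, 2016), although here it appears in the expected regret.

## 3. Worst-Case Regret in Qualitative Bandits

Fix $\tau\in(0,1)$. Arm $k$ produces i.i.d. rewards $X_{k,1},X_{k,2},\dots$ on a scale $L\subseteq\mathbb R$, with CDF $F_k$, independently of the other arms. The set of good rewards, denoted $L_\tau$ by Szörényi et al. (2015), consists of the elements of $L$ in
$$G=\{x\in\mathbb R:\ \min_kF_k(x)>\tau\}.$$
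Indeed, $x$ is at least every arm's $\tau'$-quantile exactly when $\min_kF_k(x)\ge\tau'$, and their definition requires this for some $\tau'>\tau$.

Let $\mu_k=\mathbf P[X_k\in G]$, let $k^*$ attain $\mu^*=\max_k\mu_k$, and put $\rho_k=\mu^*-\mu_k$. If arm $k$ is pulled $N_k$ times in $T$ rounds, the expected regret is
$$R_T=\sum_k\rho_k\,\mathbf E N_k .$$

**Definition 1.** The minimax regret over a class $\mathcal C$ of $K$-armed instances is $R_T^*(\mathcal C)=\inf\sup_{\mathcal C}R_T$. The infimum is over randomized learners that know $\tau$, $T$ and $\mathcal C$. For $a\in[0,\tau]$, the class $\mathcal C_a$ consists of the instances on $\mathbb R$ in which no arm has an atom of mass greater than $a$.

Our algorithms only compare rewards. Our lower bounds also hold for learners that use the numerical values.

Throughout, we write
$$p=1-\tau,\qquad v=\tau(1-\tau),\qquad \varepsilon=\sqrt{K/T},\qquad \ell=\log(T/K),\qquad \gamma_J=\sqrt{vJ\ell/T}.$$
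Thus $\varepsilon T=\sqrt{KT}$ and $\varepsilon=e^{-\ell/2}$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\tau$ and $a$. If $T/K$ is bounded, then $T=O(\varepsilon T)$ and our expansions are trivial. We therefore assume that $T/K$ exceeds a sufficiently large constant.

**Lemma 1.** *Let $z=\inf G$. Then $\mathbf P[X_k>z]\le p$ for all $k$. The excess $\xi=\mu^*-p$ lies in $[0,\tau]$, and it lies in $[0,a]$ for instances in $\mathcal C_a$.*

*Proof.* Right-continuity gives $F_k(z)\ge\tau$. This proves the first claim and shows that $\mu_k\le\min\{1,\,p+\mathbf P[X_k=z]\}$.

It remains to prove $\mu^*\ge p$. If $z\notin G$, some arm has $F_k(z)\le\tau$. If $z\in G$, some arm has $F_k(x)\le\tau$ along a sequence $x\uparrow z$. In both cases this arm has $\mu_k\ge p$. □

### 3.1. Order Statistics and Crossing Bounds

For a real number $j\le n$, let $Y_k(n,j)$ be the $\lceil j\rceil$-th largest of the first $n$ rewards of arm $k$, with $Y_k(n,j)=+\infty$ if $j\le0$. We regard $+\infty$ as an element of every upper half-line $H$. Then
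$$Y_k(n,j)\in H\iff\text{at least $j$ of the first $n$ rewards of arm $k$ lie in $H$}.\tag{1}$$

We use two standard bounds.

**Proposition 1.** *Let $S(n)$ be the partial sums of i.i.d. Bernoulli$(\mu)$ variables, and let $x,y>0$. Then*
$$\mathbf P[\exists n:\ S(n)\le(\mu-x)n-y]\le e^{-8xy}.\tag{2}$$
*If $\mu\ge p$, then also*
$$\mathbf P[\exists n:\ S(n)\le(p-x)n-y]\le\exp\Big(-\frac{2xy}{v+2x/3}\Big).\tag{3}$$

*Proof.* By Hoeffding's lemma, $\exp(\lambda[(\mu-x)n-S(n)])$ is a supermartingale for $\lambda=8x$. The maximal inequality for nonnegative supermartingales gives (2).

For (3), monotonicity allows us to take $\mu=p$. Bernstein's bound $\log\mathbf Ee^{\lambda(p-S(1))}\le v\lambda^2/(2-2\lambda/3)$ then permits $\lambda=2x/(v+2x/3)$ in the same argument. □

## 4. Atomless Arms

Without atoms we have $\mu^*=p$, so the learner knows the optimal success rate. It does not know which rewards count as successes. As a result, a small error about one arm can make another arm worthless.

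**Example 1.** Let $Z$ be uniform on $[0,1/2]$, drawn afresh for each reward, and let $0<\gamma<p$. The instance $\mathbf P_0$ has two kinds of arms:

- The *incumbent* pays $2+Z$ with probability $p$, and $Z$ otherwise.
- Each of $J$ *challengers* pays $3+Z$ with probability $p-\gamma$, and $Z$ otherwise.

Here $G=(2,\infty)$. The incumbent is optimal, and each challenger has regret $\gamma$.

The instance $\mathbf P_k$ is obtained by raising the probability $p-\gamma$ of challenger $k$ to $p$. Now $G=(3,\infty)$, and the incumbent has regret $p$, however small $\gamma$ is.

A learner aiming at regret near $\sqrt{KT}$ can therefore afford to dismiss a challenger wrongly only with probability near $\sqrt{K/T}$. This is the source of the logarithm.

### 4.1. The QLINE Algorithm

QLINE ranks the arms by an optimistic order statistic, whose rank is the maximum of two linear functions. The first is tuned to Example 1. The second drops very poor arms early, which will be needed in Section 5.

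> **Algorithm 1: QLINE$(J)$**, for $0\le J<K$
>
> 1. Set $\alpha=\gamma_J/2+\varepsilon$ and $\beta=v\ell/(4\alpha)+\ell/6$.
> 2. Set $j(n)=\max\{(p-\alpha)n-\beta,\ pn/2-1/\varepsilon\}$.
> 3. In each round, pull an arm maximizing $Y_k(n_k,j(n_k))$, where $n_k$ is the number of earlier pulls of arm $k$.

### 4.2. Analysis

**Theorem 1.** *For fixed $\tau\in(0,1)$ and all $2\le K\le T$,*
$$R_T^*(\mathcal C_0)=\sqrt{\tau(1-\tau)(K-1)\,T\log(T/K)}+O(\sqrt{KT}).$$
*The upper bound is attained by* QLINE$(K-1)$.

The proof is in Appendix A.

**Remark 1.** The remainder is smaller than the main term by a factor of order $\sqrt{\log(T/K)}$. The constant is therefore exact whenever $T/K\to\infty$, even if $K$ grows with $T$.

## 5. Arbitrary Arms

Fix $a\in(0,\tau]$ and put
$$s=\frac a{a+p},\qquad V=sp=(1-s)a .$$
When there is no restriction on atoms we take $a=\tau$, so that $s=\tau$ and $V=\tau(1-\tau)$.

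**Example 2.** (Example 1 continued.) Add a *safe* arm that pays $Z$, $1$ and $1+Z$ with probabilities $\tau-a$, $a$ and $p$. This does not change $G$ under $\mathbf P_0$ or $\mathbf P_k$.

To *perturb* one of these instances, move a small mass $\eta>0$ in every arm from its highest outcome ($1+Z$, $2+Z$ or $3+Z$) to the outcome $Z$. Then every CDF exceeds $\tau$ at $1$, while the safe arm has mass $\tau-a+\eta\le\tau$ below $1$. Hence $G=[1,\infty)$. The immediate regrets are as follows.

| Instance | Safe arm | Incumbent | Challengers |
|---|---|---|---|
| $\mathbf P_0$ | $p$ | $0$ | $\gamma$ |
| $\mathbf P_0$, perturbed | $0$ | $a$ | $a+\gamma$ |
| $\mathbf P_k$ | $p$ | $p$ | $\ge0$ |
| $\mathbf P_k$, perturbed | $0$ | $a$ | $\ge a$ |

All these instances belong to $\mathcal C_a$. Taking $a=\tau$ and $Z\equiv0$ gives the same table on the scale $\{0,1,2,3\}$.

Since $\eta$ can be undetectably small, a nearly minimax learner must spend an expected fraction of about $s$ of its rounds on the safe arm. In the other rounds it faces Example 1 with $K-2$ challengers.

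### 5.1. The QHEDGE Algorithm

QHEDGE makes one random choice before the first round. It runs either QLINE or a subroutine QLEVEL$(q)$. The subroutine seeks the highest reward that some arm reaches with probability at least $q$, and favors the arm that reaches it most often.

> **Algorithm 2: QLEVEL$(q)$**, for $0<q<1$
>
> 1. Set $c(n)=\varepsilon^{-1/2}n^{-3/4}$ and pull each arm once.
> 2. In each later round, compute for every arm
> $$x_k=Y_k\big(n_k,\ n_k(q-c(n_k))\big),\qquad y_k=\frac{\#\{i\le n_k:X_{k,i}\ge x_k\}}{n_k}+c(n_k),$$
> and pull an arm whose pair $(x_k,y_k)$ is lexicographically largest.

> **Algorithm 3: QHEDGE$(a)$**
>
> 1. Set $h=2/V$ and $w=\beta/T$, with $\beta$ as in QLINE$(K-2)$.
> 2. With probability $s+hw$, draw $q$ uniformly from $[p-w,\ p+s/h]$ and run QLEVEL$(q)$.
> 3. Otherwise, run QLINE$(K-2)$.

We have $w=O(\varepsilon\ell)$. Hence $w^2=O(\varepsilon)$, and for large $T/K$ also $w\le V/4$ and $s+hw\le1$.

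The levels above $p$ provide the hedge required by Example 2. The short interval of levels below $p$ offsets the cost of exploring one arm, which is how the upper bound reaches $K-2$ in place of $K-1$.

### 5.2. Analysis

**Theorem 2.** *For fixed $\tau\in(0,1)$ and $a\in(0,\tau]$, and all $2\le K\le T$,*
$$R_T^*(\mathcal C_a)=\frac{1-\tau}{a+1-\tau}\Big(aT+\sqrt{\tau(1-\tau)(K-2)\,T\log(T/K)}\Big)+O(\sqrt{KT}).$$
*With $a=\tau$, the same formula holds for the class of all instances on any scale with at least four levels. The upper bounds are attained by* QHEDGE$(a)$.

Four levels are necessary for the second term.

**Proposition 2.** *Over all instances on a three-level scale, the minimax regret is $\tau(1-\tau)T+O(\sqrt{KT})$.*

Both results are proved in Appendix B. The next theorem, proved in Appendix C, describes the cost of keeping a guarantee like that of QUCB on each instance. In parts (a) and (c), $K$ is fixed, $T\to\infty$, and the learner may depend on $T$.

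**Theorem 3.**

*(a) Consider $\mathcal C_a$ with $a\in(0,\tau]$, or all instances on a scale with at least three levels, in which case put $a=\tau$. A learner with regret $o(T)$ on each fixed instance of the class has worst-case regret at least $aT-o(T)$.*

*(b) QUCB has regret at most $aT+O(\sqrt{KT\log T})$ on $\mathcal C_a$, for every $a\in[0,\tau]$. With $a=\tau$, this holds on all instances.*

*(c) For $K=2$, a learner with logarithmic regret on each fixed atomless instance has worst-case regret at least $(\sqrt2-o(1))R_T^*(\mathcal C_0)$ over $\mathcal C_0$.*

**Remark 2.** By Theorem 2 of Szörényi et al. (2015), QUCB has regret $O(\log T)$ on each instance, with an instance-dependent constant. Parts (a) and (b) thus show that its worst-case regret is optimal to first order among the learners in (a). It exceeds the minimax regret by the factor $1+a/(1-\tau)$.

## 6. Conclusion

For a fixed quantile level and a known horizon, we have determined the minimax qualitative regret up to $O(\sqrt{KT})$. The problem is harder than the value-based one for two separate reasons. An atom next to the threshold forces the learner to hedge, which gives the linear term. A flat stretch of a CDF near height $\tau$ lets the threshold jump, which gives the logarithm even without atoms.

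The constant in the remainder of Theorem 2 depends on $a$. Our results therefore do not describe the passage from $K-2$ to $K-1$ when $a$ tends to zero with $T$.

---

# Supplementary Material

## A. Analysis of QLINE

**Lemma 2.** *On any instance, and for any set $\mathcal S$ of arms,* QLINE$(J)$ *satisfies*
$$\sum_{k\in\mathcal S}(p-\mu_k)\,\mathbf EN_k\le\gamma_JT+(|\mathcal S|-J)\beta+O(\varepsilon T).\tag{4}$$
*Moreover, $\mathbf EN_k=O(\varepsilon T)$ for every arm with $\mu_k\le p/4$.*

*Proof.* Let $S_k(n)$ count the good rewards among the first $n$ rewards of arm $k$. Each reward is independent of the decision to draw it, so $\mathbf ES_k(N_k)=\mu_k\mathbf EN_k$.

Let $E$ be the event that $S_{k^*}(n)\ge j(n)$ for all $n$. We have $\mu^*\ge p$ and $2\alpha\beta/(v+2\alpha/3)=\ell/2$. Hence (3) and (2) give
$$\mathbf P[E^c]\le e^{-\ell/2}+e^{-4p/\varepsilon}=O(\varepsilon).$$

On $E$, the index of $k^*$ always lies in $G$ by (1), and so does the index of the pulled arm. Applying (1) at the last pull of arm $k$ gives
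$$S_k(N_k)\ge j(N_k)-1 .$$
This also holds if $N_k=0$.

It follows that $\sum_{k\in\mathcal S}(pN_k-S_k(N_k))$ is at most $\alpha T+|\mathcal S|\beta+K$ on $E$, and at most $T$ otherwise. Since $Jv\ell=\gamma_J^2T$,
$$\alpha T+J\beta\le\gamma_JT+\varepsilon T+K\ell/6=\gamma_JT+O(\varepsilon T).$$
Taking expectations proves (4).

In the same way, the second linear function in $j$ gives
$$(p/2-\mu_k)\mathbf EN_k\le1/\varepsilon+1+T\,\mathbf P[E^c]=O(\varepsilon T),$$
which proves the last claim. □

For atomless arms, $\rho_k=p-\mu_k$ by Lemma 1. The upper bound in Theorem 1 is therefore (4) with $J=K-1$ and $\mathcal S=\{k:k\ne k^*\}$.

### A.1. Lower bound

Let $f_S$, $f_I$ and $f_C$ be the fractions of the $T$ rounds spent on the safe arm, the incumbent and all challengers together.

**Lemma 3.** *Let $\omega\in[\ell,2\ell]$. Consider Example 1 or 2 with $J\ge1$ and $\gamma=\sqrt{vJ\omega/T}$, allowing $Z\equiv0$. Suppose that*
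$$\mathbf E_kf_I\le A\,\omega\,e^{-\omega/2}\quad\text{for every challenger }k .$$
*Then $\mathbf E_0f_I=O(\omega^{-1/2})$, with a constant depending only on $\tau$ and $A$.*

*Proof.* Put $m=T/J$ and $u=\omega/2-\sqrt\omega$. Let $\Lambda_k(n)$ be the log-likelihood ratio of $\mathbf P_0$ to $\mathbf P_k$ for the first $n$ rewards of challenger $k$. Let $\sigma_k=\inf\{n:\Lambda_k(n)>u\}$. Define two averages over the challengers:
$$\phi=\frac1J\sum_k\mathbb I\{N_k<\sigma_k\},\qquad\zeta=\frac1J\sum_k(1-\sigma_k/m)_+ .$$

For each challenger,
$$N_k/m\ge1-(1-\sigma_k/m)_+-\mathbb I\{N_k<\sigma_k\}.$$
Averaging gives $f_C\ge1-\zeta-\phi$, so $f_I\le\zeta+\phi$. Consequently,
$$f_I\le\zeta+\min\{f_I,\phi\}\le\zeta+\sqrt{f_I\phi}.\tag{5}$$

The event $\{N_k<\sigma_k\}$ is determined by the observed history. On this event, the likelihood ratio of the history is $e^{\Lambda_k(N_k)}\le e^u$. Therefore
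$$\mathbf E_0[f_I\phi]\le\frac{e^u}J\sum_k\mathbf E_kf_I\le A\omega e^{-\sqrt\omega}=O(1/\omega).\tag{6}$$

It remains to bound $\mathbf E_0\zeta$. Under $\mathbf P_0$, the increments of $\Lambda_k$ are i.i.d. and have absolute value $O(\gamma)$. Their mean is the Bernoulli divergence
$$\kappa=\mathrm{kl}(p-\gamma,p)=\frac{\gamma^2}{2v}(1+O(\gamma)).$$
Since $\gamma\le\varepsilon\sqrt\omega$, we have $\gamma\omega=O(1)$, and so $m\kappa=\omega/2+O(1)$.

Let $M_k=\max_{n\le m}|\Lambda_k(n)-n\kappa|$. Doob's $L^2$ inequality gives $\mathbf E_0M_k=O(\gamma\sqrt m)=O(\sqrt\omega)$. If $\sigma_k\le m$, then $\kappa\sigma_k\ge u-M_k$. Hence
$$\mathbf E_0(1-\sigma_k/m)_+\le\frac{|m\kappa-u|+\mathbf E_0M_k}{m\kappa}=O(\omega^{-1/2}).$$
The lemma follows from this bound, (5), (6) and Jensen's inequality. □

*Proof of the lower bound in Theorem 1.* Use Example 1 with $J=K-1$, $\omega=\ell$ and $\gamma=\gamma_{K-1}$. Let $rT$ be the worst-case regret of a learner. If $r\ge\gamma$, there is nothing to prove.

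Otherwise $\mathbf E_kf_I\le r/p\le\ell\varepsilon/p$ for every challenger, so Lemma 3 applies with $A=1/p$. The regret under $\mathbf P_0$ then gives
$$r\ge\gamma(1-\mathbf E_0f_I)\ge\gamma-O(\gamma/\sqrt\ell)\ge\gamma-O(\varepsilon).\qquad□$$

## B. Analysis of QHEDGE

We first analyze QLEVEL with respect to an arbitrary threshold.

**Lemma 4.** *Let $H$ be $[x,\infty)$ or $(x,\infty)$, and put $\nu_k=\mathbf P[X_k\in H]$. Let arm $i$ attain $\nu^*=\max_k\nu_k$, and let $\nu^+=\max_{k\ne i}\mathbf P[X_k>x]$. For* QLEVEL$(q)$, *write*
$$r_H(q)=\frac1T\sum_k(\nu^*-\nu_k)\,\mathbf EN_k .$$
*There is a function $\psi\ge0$ with $\int_0^1\psi=O(\varepsilon)$ such that*
$$r_H(q)\le\nu^*-q+\psi(q)\qquad\text{if }q<\nu^*,\tag{7}$$
$$r_H(q)\le\psi(q)\qquad\text{if }\nu^+<q<\nu^*.\tag{8}$$

*Proof.* Let $S_k(n)$ now count rewards in $H$. Put
$$W=\inf_{n\ge1}\{S_i(n)/n+c(n)\},\qquad D=(\nu^*-W)_+ .$$

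*Underestimation.* Applying (2) with slope $u/2$ and intercept $mu/2$ gives
$$\mathbf P[\exists n\ge m:\ \nu^*-S_i(n)/n\ge u]\le e^{-2mu^2}.$$
Split the range of $n$ into the blocks $[m,2m)$ with $m=1,2,4,\dots$, and put $b_m=2m\,c(2m)^2=1/(\varepsilon\sqrt{2m})$. Then
$$\mathbf ED\le\sum_m\int_0^\infty e^{-2m(u+c(2m))^2}du\le\sum_m\frac{e^{-b_m}}{\sqrt m}=\sqrt2\,\varepsilon\sum_mb_me^{-b_m}=O(\varepsilon),\tag{9}$$
because the $b_m$ form a geometric sequence with ratio $2^{-1/2}$. In particular, $\int_0^{\nu^*}\mathbf P[W<q]\,dq=O(\varepsilon)$.

*Overestimation.* Let $S(n)$ be the partial sums of i.i.d. Bernoulli$(\nu)$ variables, and let $d\ge\varepsilon$. Count the $n$ with $c(n)>d/2$ directly and apply Hoeffding's inequality to the others. This gives
$$\mathbf E\,\#\{n\ge1:S(n)/n+c(n)\ge\nu+d\}\le\varepsilon^{-2/3}(2/d)^{4/3}+\frac2{d^2}\le\frac{5T}K\Big(\frac\varepsilon d\Big)^{4/3}.\tag{10}$$

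*Proof of (7).* Suppose that $W\ge q$. By (1), after initialization $x_i$ always lies in $H$, and so does $x_k$ for the pulled arm. Looking at the last pull of each arm, we obtain
$$S_k(N_k)\ge qN_k-1-\varepsilon^{-1/2}N_k^{1/4},$$
which is trivially true if $N_k=1$. By concavity, $\sum_kS_k(N_k)\ge qT-2\varepsilon T$. Hence
$$r_H(q)\le\nu^*-q+2\varepsilon+\mathbf P[W<q].$$

*Proof of (8).* Initialization and the event $\{W<q\}$ contribute at most $\varepsilon+\mathbf P[W<q]$ to $r_H(q)$. On $\{W\ge q\}$, each later pull of an arm $k\ne i$ is of one of two types.

1. *The arm has $x_k>x$.* By (1), its empirical frequency of rewards above $x$ is at least $q-c(n_k)$. By (10), the expected fraction of rounds of this type is at most
$$\chi(q)=\min\{1,\ 5(\varepsilon/(q-\nu^+))^{4/3}\}.$$
Since $4/3>1$, we have $\int_{\nu^+}^1\chi=O(\varepsilon)$.

2. *The arm has $x_k=x$.* Then $H=[x,\infty)$ and $x_i=x$, so $S_k(n_k)/n_k+c(n_k)=y_k\ge y_i\ge W$. Put $d_k=(\nu^*-\nu_k)/2$. Pulls of arms with $d_k\le\max\{\varepsilon,D\}$ cost at most $2T(\varepsilon+D)$ in total. For any other arm, $W\ge\nu_k+d_k$. By (10), the expected cost of such pulls is at most $2d_k(5T/K)(\varepsilon/d_k)^{4/3}\le10\varepsilon T/K$ per arm. By (9), this type therefore contributes $O(\varepsilon)$ to $r_H(q)$.

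Both claims now hold with
$$\psi(q)=C\varepsilon+\mathbf P[W<q]\,\mathbb I\{q<\nu^*\}+\chi(q)\,\mathbb I\{q>\nu^+\}$$
for an absolute constant $C$. □

*Proof of the upper bound in Theorem 2.* We use only Lemma 1 and $\xi\le a$, so the argument covers all the classes in the theorem. Write $\gamma=\gamma_{K-2}$ and $\rho_{\max}=\max_k\rho_k$, and put
$$\Delta=p-\max_{k\ne k^*}\mathbf P[X_k>z]\ge0,\qquad\delta=\min\{\Delta,w\}.$$
Call an arm *poor* if $\mu_k\le p/4$. Let $\delta'=0$ if there is a poor arm, and $\delta'=\delta$ otherwise.

*The QLINE branch.* Its regret is at most $\xi T+\sum_{k\ne k^*}(p-\mu_k)\mathbf EN_k$. Up to $O(\varepsilon T)$, Lemma 2 bounds this sum in three ways.

- Applying (4) to all $K-1$ arms gives $(\gamma+w)T$.
- The arm that defines $\Delta$ has $p-\mu_k\le\Delta$. Applying (4) to the other $K-2$ arms gives $(\gamma+\Delta)T$.
- A poor arm, if there is one, contributes $O(\varepsilon T)$. Applying (4) to the other $K-2$ arms gives $\gamma T$.

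The regret per round of this branch is thus at most $\xi+\gamma+\delta'+O(\varepsilon)$.

*The QLEVEL branch.* Each interval of levels within $[p-w,p+s/h]$ is chosen with probability $h$ times its length. Apply Lemma 4 with $H=G$ and $i=k^*$, so that $\nu^*=p+\xi$ and $\nu^+=p-\Delta$. The regret per round is at most

- $\xi+w+\psi(q)$ for $p-w\le q<p-\delta$;
- $\psi(q)$ for $p-\delta<q<p+\xi$;
- $\rho_{\max}$ for $q\ge p+\xi$, which has probability $(s-h\xi)_+$.

*Combining the branches.* Since $hw^2=O(\varepsilon)$,
$$\begin{aligned}\frac{R_T}T&\le(1-s-hw)(\xi+\gamma+\delta')+h(w-\delta)(\xi+w)+(s-h\xi)_+\rho_{\max}+O(\varepsilon)\\&\le(1-s)\gamma+B+O(\varepsilon),\end{aligned}$$
where
$$B=(1-s)\xi+\delta'-h\delta\xi+(s-h\xi)_+\rho_{\max}.$$

We show that $B\le V$, using $\delta'\le\delta\le w\le V/4$ and $hp=2/s\ge2$.

- If $h\xi\ge1$, then $B\le(1-s)\xi\le(1-s)a=V$.
- If $s\le h\xi<1$, then $\xi<V/2$ and $B\le\xi+w\le V$.
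- If $h\xi<s$ and some arm is poor, then $\delta'=0$ and $\rho_{\max}\le p+\xi$. Hence $B\le V+\xi(1-hp)\le V$.
- If $h\xi<s$ and no arm is poor, then $\rho_{\max}\le\frac34p+\xi$. Hence $B\le\frac34V+w+\xi(1-\frac34hp)\le V$.

Thus $R_T\le(1-s)(a+\gamma_{K-2})T+O(\varepsilon T)$, which is the claimed bound. □

### B.1. Lower bound

Use Example 2 with $J=K-2$ and $\gamma=\gamma_{K-2}$. For a given scale with at least four levels, use the version with $Z\equiv0$ on any four of them. Let $rT$ be the worst-case regret of a learner, and put $g=r-V$.

Perturbing an instance changes the law of the history by at most $T\eta$ in total variation. Letting $\eta\downarrow0$, the first two rows of the table give
$$r\ge p\,\mathbf E_0f_S+\gamma\,\mathbf E_0f_C,\qquad r\ge a(1-\mathbf E_0f_S)+\gamma\,\mathbf E_0f_C .\tag{11}$$
For every challenger $k$, the last two rows give
$$r\ge p\,\mathbf E_kf_S+p\,\mathbf E_kf_I,\qquad r\ge a(1-\mathbf E_kf_S).$$
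Average each pair with weights $s$ and $1-s$. Since $sp=(1-s)a=V$, the terms in $f_S$ cancel, leaving
$$g\ge\gamma\,\mathbf E_0f_C,\qquad g\ge V\,\mathbf E_kf_I .\tag{12}$$

For $K=2$ there are no challengers, and the first inequality reads $g\ge0$, as required.

Let $K\ge3$. We may assume $g\le\gamma$, since otherwise the bound already holds. By (12), Lemma 3 applies with $\omega=\ell$ and $A=1/V$, so $\mathbf E_0f_I=O(\ell^{-1/2})$. By (11), $\mathbf E_0f_S\le r/p\le s+\gamma/p$. Hence
$$g\ge\gamma\,(1-\mathbf E_0f_S-\mathbf E_0f_I)\ge(1-s)\gamma-O(\gamma^2+\gamma/\sqrt\ell)\ge(1-s)\gamma-O(\varepsilon).$$
This completes the proof of Theorem 2. □

### B.2. Three levels

We prove Proposition 2. Identify the scale with $\{0,1,2\}$ and take $a=\tau$.

For the lower bound, use the safe arm and $K-1$ copies of the incumbent, with $Z\equiv0$. Then (11) holds with $f_C=0$, and it gives $r\ge V$.

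For the upper bound, draw $q$ uniformly from $[p-p/h,\ p+\tau/h]$, an interval of length $1/h$. Run QLEVEL$(q)$ with one change: replace $x_k$ by $\max\{x_k,1\}$ before computing $y_k$.

For $H=[2,\infty)$, the proof of Lemma 4 is unaffected. For $H=[1,\infty)$, we now always have $x_i\in H$. The event $\{W\ge q\}$ is then not needed, and (8) holds for every $q>\nu^+$.

There are three possibilities for $G$.

- If $G=[0,\infty)$, the regret is zero.
- If $G=[2,\infty)$, then $\nu^+=0$, so (8) applies to every $q<p+\xi$. Since $hp\ge1$,
$$R_T/T\le(\tau-h\xi)_+(p+\xi)+O(\varepsilon)\le V+O(\varepsilon).$$
- If $G=[1,\infty)$, put $d=p-\max_k\mathbf P[X_k=2]\ge0$. By (8) with $H=G$, the levels $q>p-d$ contribute $O(\varepsilon)$. For $q<p-d$, use (8) with $H=[2,\infty)$. It shows that the expected frequency of the reward $2$ is at least $p-d-\psi(q)$, so the regret per round is at most $\tau+d+\psi(q)$. Since $h\tau\ge1$,
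$$R_T/T\le(p-hd)_+(\tau+d)+O(\varepsilon)\le V+O(\varepsilon).\qquad□$$

## C. The Cost of Guarantees on Each Instance

We prove the three parts of Theorem 3.

**(a)** Take the safe arm and $K-1$ copies of the incumbent, with $Z\equiv0$ in the case of a given scale. This instance does not depend on $T$, and its regret is $pT\,\mathbf Ef_S$. The assumption therefore gives $\mathbf Ef_S=o(1)$. Perturbing the instance as in (11) shows that the worst-case regret is at least $aT(1-\mathbf Ef_S)=aT-o(T)$.

**(b)** In round $t>K$, QUCB sets $c_k=\sqrt{2\log(t-1)/n_k}$. It lets $\hat x$ be the largest of the arms' empirical $(\tau+c_k)$-quantiles, where a quantile of level above $1$ is $\sup L$. It then pulls an arm minimizing $\hat p_k-c_k$, where $\hat p_k$ is the empirical frequency of rewards of arm $k$ strictly below $\hat x$.

An empirical CDF based on $n$ samples has uniform error at least $c$ with probability at most $2e^{-2nc^2}$ (Massart, 1990). By a union bound over arms and sample sizes, every arm has uniform error less than $c_k$ in round $t$, except with probability at most $2(t-1)^{-2}$.

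On this event $F_k(\hat x)>\tau$ for all $k$, so $\hat x\in G$. The arm that defines $\hat x$ satisfies $\hat p_k-c_k\le\tau$, and hence so does the pulled arm. The pulled arm therefore has
$$\mu_k\ge\mathbf P[X_k\ge\hat x]\ge p-2c_k,$$
so $\rho_k\le\xi+2c_k\le a+2c_k$. The widths $c_k$ of the pulled arms sum to at most $2\sqrt{2KT\log T}$. Initialization and the exceptional events add $O(K)$.

**(c)** Use Example 1 with one challenger $k$, and take $\omega=2\ell$ and $\gamma=\sqrt{2v\ell/T}$. The instance $\mathbf P_k$ does not depend on $T$, and $e^{-\omega/2}=2/T$. Logarithmic regret on $\mathbf P_k$ thus gives the hypothesis of Lemma 3, with a constant $A$ that depends on the learner but not on $T$.

Hence $\mathbf E_0f_I=o(1)$, and the regret under $\mathbf P_0$ is $(1-o(1))\sqrt{2vT\ell}$. By Theorem 1, this equals $(\sqrt2-o(1))R_T^*(\mathcal C_0)$. □
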